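\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\bp}{\mathbf p}\newcommand{\bq}{\mathbf q}
\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}
\newcommand{\zero}{\mathbf 0}\newcommand{\one}{\mathbf 1}
\newcommand{\half}{\boldsymbol{\tfrac12}}
\newcommand{\al}{\boldsymbol\alpha}\newcommand{\be}{\boldsymbol\beta}
\newcommand{\bmu}{\boldsymbol\mu}

\begin{document}
\title{Limits of the Lyapunov function approach: inequalities for DR-submodular functions are undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lyapunov analysis of a submodular maximization algorithm rests on a linear inequality between values and gradients of the objective at a few points. The inequality must hold for every DR-submodular function in every dimension. We determine when such inequalities can be verified systematically. The answer depends on the operations that produce the points: (i) if the coordinatewise product is allowed, as in measured continuous greedy, validity is undecidable, already for multilinear extensions of monotone submodular functions and a bounded number of points; (ii) if the operations are piecewise linear, as in Frank--Wolfe methods with fixed step sizes, one finite linear program decides validity in all dimensions at once; and (iii) the piecewise-linear problem is complete for doubly exponential time, already for unions and intersections.
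\end{abstract}

\section{Introduction}

Many guarantees in continuous submodular maximization come down to a short inequality. A standard one is
\begin{equation}\label{eq:standard}
\langle\nabla F(\bx),\by-\bx\rangle\ge F(\bx\vee\by)+F(\bx\wedge\by)-2F(\bx),
\end{equation}
which holds for every DR-submodular function in every dimension \citep{hassani}. \citet{du} organizes the design of algorithms around such inequalities. One fixes a Lyapunov function $a_tF(\bx(t))-b_tF(\bx^*)$, bounds the optimal value by an inequality like (\ref{eq:standard}), and reads off an algorithm together with its ratio. The bound and the form of the Lyapunov function still have to be invented. Du suggests duality as a source of bounds, and asks whether the form can be found systematically or left unspecified until the end.

A complete method of this kind must at least be able to tell whether a proposed inequality is true. In smooth convex optimization a small semidefinite program does so. We settle the corresponding problem for DR-submodular functions.

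Our main result is that no such method exists once points may be multiplied coordinatewise (Theorem~\ref{thm:undec}). This operation is in common use. Measured continuous greedy moves in the direction $\bv\odot(\one-\bx)$ \citep{fns}, and the bounds of \citet{bf} are written with $\bx\odot\by$ and $\bx\oplus\by=\bx+\by-\bx\odot\by$. It follows that every sound proof system with checkable proofs misses some true inequality about multilinear extensions.

Without products the answer is positive. If the points are obtained by piecewise-linear operations, as in fixed-step versions of Du's three examples, then every valid inequality has a certificate in one finite linear program (Theorem~\ref{thm:lp}). This gives a non-parametric approach in which no form has to be guessed. The program has doubly exponential size, and this cost cannot be avoided. Validity is 2EXP-complete already for the operations $\vee$ and $\wedge$, and a true inequality between $m$ values may need $2^{2^{\Omega(m)}}$ applications of submodularity (Theorem~\ref{thm:hard}). None of these results relies on a complexity assumption.

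The difficulty in both lower bounds is that a few evaluations of $F$ must control a large number of coordinates individually. For Theorem~\ref{thm:undec}, five evaluations force $F$ to be almost bilinear on a box. The bilinear part acts as a transport plan between coordinates, and quadratic terms measure the cost of the plan. A cheap plan must follow the map $z\mapsto z/(1+z)$, which confines the entries of a vector to the reciprocals of integers. All errors are linear and independent of the dimension, so the conditions can be combined into one unconditional inequality.

\section{Relevant literature}

Performance estimation for convex optimization was introduced by \citet{dt} and made exact by the interpolation theorem of \citet{thg}. It is used to search for Lyapunov functions by \citet{tvl} and, recently, by \citet{yoon}. Theorem~\ref{thm:lp} follows this program. For DR-submodular maximization, ratios have continued to improve through analyses of particular algorithms, such as those of \citet{bf} and \citet{ad}. We know of no earlier result on deciding the dimension-free inequalities that such analyses use.

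The closest work concerns set functions on a ground set that is listed in the input. There a linear program of singly exponential size decides validity \citep{yeung}. \citet{hannula} studies the complexity of this problem and proves coNP-completeness for the subclass of normal polymatroids. \citet{sv} and \citet{bk} study the dual problem of extending a partial function, and the latter show that it suffices to work in the lattice generated by the given sets. In our problem the dimension is universally quantified, and both of our lower bounds exceed the upper bound for a listed ground set.

Several ideas in the proofs have earlier sources. \citet{hn} prove that linear inequalities between graph homomorphism densities are undecidable by confining a parameter to the points $1-1/m$ and applying Hilbert's tenth problem. We follow that outline, with a different way of confining the parameter. The use of the test functions $1,z,z^2$ to identify a positive operator is due to \citet{korovkin}. Auxiliary elements that make two others interchangeable are familiar from undecidability proofs for conditional independence \citep{ky,li}. Those results concern entropy functions, whereas we assume only submodularity.

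Section~\ref{sec:mult} defines the problem and proves undecidability. Section~\ref{sec:pl} treats piecewise-linear operations and draws the consequences for approximation ratios. Section~\ref{sec:disc} discusses the scope of the results.

\section{Lyapunov inequalities: multiplicative updates}\label{sec:mult}

Section~\ref{sec:def} introduces dimension-free inequalities. Section~\ref{sec:bil} proves two stability lemmas, and Section~\ref{sec:undec} gives the reduction in six steps.

Boldface letters denote vectors, and $\zero,\half,\one$ are constant vectors. Operations on vectors are coordinatewise, and we write $\bx\by$ for $\bx\odot\by$. A bracket such as $[\bz\le s]$ denotes the indicator, or indicator vector, of the condition. A continuously differentiable function $F$ on $[0,1]^n$ is \emph{DR-submodular} if $\bx\le\by$ implies $\nabla F(\bx)\ge\nabla F(\by)$. Such a function is submodular and is concave along nonnegative directions.

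\subsection{Dimension-free inequalities}\label{sec:def}

\begin{defi}\emph{(Term)}
A term is an expression built from variables and the constants $0,1$ by the operations
\[
s\vee t,\quad s\wedge t,\quad 1-s,\quad (s+t)\wedge1,\quad \lambda s+(1-\lambda)t\ \ (\lambda\in\mathbb Q\cap[0,1]),\quad st.
\]
It is \emph{piecewise linear} if it uses no product $st$. A term in $k$ variables maps $[0,1]^k$ to $[0,1]$, and it acts coordinatewise on vectors $\bx_1,\dots,\bx_k\in[0,1]^n$.
\end{defi}

\begin{defi}\emph{(Valid form)}
A form $\ell$ is a finite rational linear combination of expressions $F(t)$ and $\langle\nabla F(s),t\rangle$, where $s,t$ are terms. It is \emph{valid} if $\ell\ge0$ for all $n$, all $\bx_1,\dots,\bx_k\in[0,1]^n$, and all $F$ in the class considered. The \emph{general class} consists of the nonnegative DR-submodular functions, and the \emph{monotone class} of those that are also nondecreasing. Rational numbers are written in binary.
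\end{defi}

For example, let $\bx^+=\bx+\eta\bv$, where $\bx=(1-\eta)\bx'$ for a variable $\bx'$. On the monotone class,
\[
F(\bx^+)-(1-\eta)F(\bx)-\eta F(\bx^*)\ \ge\ \eta\langle\nabla F(\bx),\bv-\bx^*\rangle-\eta\langle\nabla F(\bx)-\nabla F(\bx^+),\bv\rangle .
\]
The left side is the normalized increment of the Lyapunov function of continuous greedy. The algorithm makes the first term on the right nonnegative, and the second term is the discretization error.

Validity does not change if $F$ is restricted to multilinear extensions of set functions in the corresponding class. To see this, replace each coordinate $i$ by a block $B_i$ of $m$ copies, and put $f(S)=F((|S\cap B_i|/m)_i)$. This set function is submodular. On block-constant vectors its multilinear extension is a Bernstein polynomial of $F$, which converges to $F$ together with its gradient as $m\to\infty$. By continuity, an invalid form therefore fails for some rational set function and rational vectors. Hence the invalid forms are recursively enumerable, that is, validity is in $\Pi^0_1$.

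\begin{thm}\label{thm:undec}
For either class, validity is $\Pi^0_1$-complete, and in particular undecidable. This remains true for forms with $30$ variables, a bounded number of summands, and polynomial terms. For the monotone class no gradients are needed. For the general class only $\nabla F(\one)$ is needed.
\end{thm}

\subsection{Almost bilinear functions}\label{sec:bil}

Throughout Section~\ref{sec:mult}, $O(\cdot)$ hides absolute constants only. Define the \emph{bend} of a function $g$ on $[0,1]^n$ by
\[
\gamma(g)=g(\half)-\tfrac12\big(g(\zero)+g(\one)\big).
\]

\begin{lem}\label{lem:bend}
\begin{enumerate}[(a)]
\item A DR-submodular function $g$ has $\gamma(g)\ge0$, and it differs from its tangent plane at $\half$ by at most $2\gamma(g)$ on the whole cube.
\item Let $G$ be DR-submodular on $[0,1]^n\times[0,1]^n$, and let
\[
\Gamma=G(\half,\half)-\tfrac14\big(G(\zero,\zero)+G(\zero,\one)+G(\one,\zero)+G(\one,\one)\big).
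\]
Then $\Gamma\ge0$, and every function $G(\cdot,\bb)$ or $G(\ba,\cdot)$ has bend at most $18\Gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Subtract the tangent plane, which does not change the bend. Now $g(\half)=0$, and $g$ is nondecreasing on $[\zero,\half]$ and nonincreasing on $[\half,\one]$. Thus $g(\zero),g(\one)\le0$, and their sum is $-2\gamma(g)$. Submodularity gives
\[
g(\ba)\ge g(\ba\vee\half)+g(\ba\wedge\half)\ge g(\one)+g(\zero)=-2\gamma(g).
\]
Concavity along $\ba$ gives $g(\ba)\le2g(\ba/2)-g(\zero)\le2\gamma(g)$.

(b) Put $\gamma_1(\bb)=\gamma(G(\cdot,\bb))$ and $\gamma_2(\ba)=\gamma(G(\ba,\cdot))$. These are nonnegative, and
\[
\Gamma=\gamma_1(\half)+\tfrac12\big(\gamma_2(\zero)+\gamma_2(\one)\big)=\gamma_2(\half)+\tfrac12\big(\gamma_1(\zero)+\gamma_1(\one)\big).
\]
Apply (a) to $G(\zero,\cdot)$, $G(\half,\cdot)$ and $G(\one,\cdot)$. It shows that $\gamma_1$ is within $2\gamma_2(\half)+\gamma_2(\zero)+\gamma_2(\one)\le4\Gamma$ of an affine function. Hence
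\[
\gamma_1(\bb)\le\gamma_1(\bb)+\gamma_1(\one-\bb)\le2\gamma_1(\half)+16\Gamma\le18\Gamma .
\]
The bound on $\gamma_2$ is symmetric.
\end{proof}

Call $\Phi:[0,1]^n\times[0,1]^n\to\mathbb R_+$ \emph{$\eta$-bilinear} if it is bounded and nondecreasing, and fixing either argument leaves a function within $\eta$ of a linear one. Then $\sum_rc_r\ba_r=\zero$ implies $|\sum_rc_r\Phi(\ba_r,\bb)|\le\eta\sum_r|c_r|$, and likewise in the second argument. For $\bu,\al,\bv,\be\in[0,1]^n$ define
\[
Q(\bu,\al;\bv,\be)=\Phi(\bu\al^2,\bv)-2\Phi(\bu\al,\bv\be)+\Phi(\bu,\bv\be^2).
\]
If $\Phi$ were bilinear with matrix $(M_{ij})$, this would be the transport cost $\sum_{i,j}M_{ij}u_iv_j(\alpha_i-\beta_j)^2$. The next lemma recovers Chebyshev's inequality without constructing such a matrix.

\begin{lem}\label{lem:cheb}
Let $\Phi$ be $\eta$-bilinear and let $Q=Q(\bu,\al;\bv,\be)$. Then $Q\ge-O(\eta)$. Moreover, for $s\in[0,1]$ and $\delta\in(0,1]$, each of
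\[
\Phi\big(\bu[\al\le s],\,\bv[\be\ge s+\delta]\big),\qquad \Phi\big(\bu[\al\ge s+\delta],\,\bv[\be\le s]\big)
\]
is at most $(Q+O(\eta))/\delta^2$.
\end{lem}

\begin{proof}
Put $\bu_0=\bu[\al\le s]$, $\bu_1=\bu-\bu_0$ and $\tilde\al=|\al-s\one|$. Define $\bv_0,\bv_1,\tilde\be$ in the same way. For $d=0,1,2$,
\[
\bu\al^d=\bu_0(s\one-\tilde\al)^d+\bu_1(s\one+\tilde\al)^d .
\]
This is a combination, with bounded coefficients, of the six vectors $\bu_i,\bu_i\tilde\al,\bu_i\tilde\al^2$. Expand the first arguments in $Q$ in this way, and then the second arguments. The total error is $O(\eta)$. The resulting coefficients are those of the polynomials $((s\pm\tilde\alpha)-(s\pm\tilde\beta))^2$, so
\begin{equation}\label{eq:split}
\begin{split}
Q={}&Q(\bu_0,\tilde\al;\bv_0,\tilde\be)+Q(\bu_1,\tilde\al;\bv_1,\tilde\be)\\
&+\sum_{\{i,j\}=\{0,1\}}\Big(\Phi(\bu_i\tilde\al^2,\bv_j)+2\Phi(\bu_i\tilde\al,\bv_j\tilde\be)+\Phi(\bu_i,\bv_j\tilde\be^2)\Big)+O(\eta).
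\end{split}
\end{equation}
The sum is over both ordered pairs, and all its terms are nonnegative.

Let $q$ be the infimum of $Q$ over all four arguments. It is finite because $\Phi$ is bounded. For $s=1/2$ we have $\tilde\al,\tilde\be\le\half$, and therefore
\[
Q(\bu_i,\tilde\al;\bv_i,\tilde\be)=\tfrac14Q(\bu_i,2\tilde\al;\bv_i,2\tilde\be)+O(\eta)\ge\tfrac q4-O(\eta).
\]
So (\ref{eq:split}) gives $q\ge q/2-O(\eta)$, which proves the first claim.

For arbitrary $s$, the first claim and (\ref{eq:split}) give $\Phi(\bu_0,\bv_1\tilde\be^2)\le Q+O(\eta)$. Since $\bv_1\tilde\be^2\ge\delta^2\bv[\be\ge s+\delta]$, the left side is at least $\delta^2\Phi(\bu_0,\bv[\be\ge s+\delta])-O(\eta)$. The other bound follows in the same way from the term $\Phi(\bu_1\tilde\al^2,\bv_0)$.
\end{proof}

\subsection{Proof of undecidability}\label{sec:undec}

We use the theorem of \citet{mat} in its nine-unknown form \citep{jones}. For every recursively enumerable set $S\subseteq\mathbb N$ there is an integer polynomial $P_S$ such that $a\in S$ if and only if $P_S(a,m_1,\dots,m_9)=0$ has a solution in positive integers. Given a nonconstant integer polynomial $P$ in $r=9$ unknowns, we construct a form that is valid if and only if $P$ has no root in positive integers. Until Step 6, $F$ is in the monotone class.

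\begin{description}
\item[Step 1. (Define a penalty)]
For variables $\bx,\by,\bp,\bz$, consider the function
\[
(s,\ba,\bb)\mapsto F(s\bp\oplus\bx\ba\oplus\by\bb)\qquad\text{on }[0,1]^{2n+1}.
\]
Each partial derivative is a sum of products of nonnegative nonincreasing functions. So this function is monotone and DR-submodular. Let $G(\ba,\bb)$ be its restriction to $s=1$, let $\Gamma$ be as in Lemma~\ref{lem:bend}, and put
\begin{align*}
\Phi(\ba,\bb)&=G(\ba,\zero)+G(\zero,\bb)-G(\ba,\bb)-G(\zero,\zero),\\
R(\bb)&=G(\one,\bb)-G(\one,\zero),\\
I_{\bx}&=F(\bp)+F(\bx)-F(\bp\oplus\bx)-F(\zero),
\end{align*}
with $I_{\by}$ defined likewise. The function $\Phi$ is nondecreasing and vanishes when either argument is $\zero$. By Lemma~\ref{lem:bend} it is $O(\Gamma)$-bilinear. Define the forms
\begin{align*}
N_0&=\Gamma+I_{\bx}+I_{\by}+R(\one-\bz),\\
Q_0&=\Phi\big(\tfrac14\bz^2,\one\big)-2\Phi\big(\tfrac14\bz(\one+\bz),\bz\big)+\Phi\big(\tfrac14(\one+\bz)^2,\bz^2\big).
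\end{align*}
The four summands of $N_0$ are nonnegative. With
\[
\sigma(z)=\frac z{1+z},\qquad \bu=\tfrac14(\one+\bz)^2\ge\tfrac14\one,
\]
we have $Q_0=Q(\bu,\sigma(\bz);\one,\bz)$. By Lemma~\ref{lem:cheb}, $Q_0\ge-C_0N_0$ for an absolute positive integer $C_0$. The penalty is the form
\[
N=N(\bx,\by,\bp,\bz)=Q_0+(C_0+1)N_0\ \ge\ \max\{Q_0,N_0\}.
\]

\item[Step 2. (Derive a transport inequality)]
Let $\bmu_{\bx}=\bx\odot\nabla F(\bx/2)\ge\zero$, and define $\bmu_{\by}$ likewise. By DR-submodularity, the difference
\[
\big(F(\bx\ba)-F(\zero)\big)-\big(G(\ba,\zero)-G(\zero,\zero)\big)
\]
is nondecreasing in $\ba$, so it lies in $[0,I_{\bx}]$. Hence $\ba\mapsto F(\bx\ba)$ has bend $O(N)$. Its gradient at $\half$ is $\bmu_{\bx}$. Lemma~\ref{lem:bend}(a), and the same argument for $\by$, give
\begin{equation}\label{eq:lin}
\begin{gathered}
F(\bx\ba)-F(\zero)=\langle\bmu_{\bx},\ba\rangle+O(N),\\
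G(\ba,\zero)-G(\zero,\zero)=\langle\bmu_{\bx},\ba\rangle+O(N),\qquad
G(\zero,\bb)-G(\zero,\zero)=\langle\bmu_{\by},\bb\rangle+O(N).
\end{gathered}
\end{equation}

Let $0<\delta\le1$, let $J=[s,s']\subseteq[0,1-\delta]$, and let $J^\delta=(s-\delta,s'+\delta)$. Put $\bb=[\bz\in J]$ and $\ba=[\sigma(\bz)\in J^\delta]$. Since $\delta\bb\le\one-\bz$, concavity and monotonicity give
\[
\delta R(\bb)\le R(\delta\bb)\le R(\one-\bz)\le N .
\]
Write $\one=\ba+\ba_-+\ba_+$, where $\ba_-=[\sigma(\bz)\le s-\delta]$ and $\ba_+=[\sigma(\bz)\ge s'+\delta]$. By $\bu\ge\frac14\one$ and Lemma~\ref{lem:cheb},
\[
\Phi(\ba_\pm,\bb)\le4\Phi(\bu\ba_\pm,\bb)+O(N)=O(N/\delta^2).
\]
Consequently
\begin{align*}
G(\zero,\bb)-G(\zero,\zero)=\Phi(\one,\bb)+R(\bb)&\le\Phi(\ba,\bb)+O(N/\delta^2)\\
&\le G(\ba,\zero)-G(\zero,\zero)+O(N/\delta^2),
\end{align*}
where the last step uses the monotonicity of $G$. By (\ref{eq:lin}), $\langle\bmu_{\by},\bb\rangle\le\langle\bmu_{\bx},\ba\rangle+O(N/\delta^2)$.

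Now take another variable $\bq$, exchange the roles of $\bx$ and $\by$, and add the two inequalities. With
\[
\bmu=\bmu_{\bx}+\bmu_{\by},\qquad \Pi=\Pi(\bp,\bq,\bz)=N(\bx,\by,\bp,\bz)+N(\by,\bx,\bq,\bz),
\]
we obtain
\begin{equation}\label{eq:transport}
\langle\bmu,[\bz\in J]\rangle\le\langle\bmu,[\sigma(\bz)\in J^\delta]\rangle+O(\Pi/\delta^2).
\end{equation}
Note that $\bmu$ does not depend on $\bp,\bq,\bz$.

\item[Step 3. (Force integrality)]
Put $e(z)=z^3\operatorname{dist}(1/z,\mathbb Z)$ and $e(0)=0$. We claim that
\begin{equation}\label{eq:integral}
\langle\bmu,e(\bz)^3\rangle=O(\Pi).
\end{equation}
For an integer $m\ge0$ and $0<\theta\le1/2$, let
\[
Y(m,\theta)=\{z>0:\ m+\theta\le1/z\le m+1-\theta\}.
\]
Fix $m\ge1$ and $\theta$, and set $\kappa=\theta/(2m)$ and $\delta=\kappa/(m+1)^2$. Let $1\le m'\le m$ and $\kappa<\theta'\le\theta$. The function $1/y$ has slope at least $(m+1)^{-2}$ in absolute value on $[1,m+1]$. So $J=Y(m',\theta')$ satisfies
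\[
J^\delta\subseteq Y(m',\theta'-\kappa)\subseteq[0,1],
\]
and in particular $J\subseteq[0,1-\delta]$. Since $1/\sigma(z)=1/z+1$, inequality (\ref{eq:transport}) gives
\[
\langle\bmu,[\bz\in Y(m',\theta')]\rangle\le\langle\bmu,[\bz\in Y(m'-1,\theta'-\kappa)]\rangle+O(\Pi/\delta^2).
\]
Apply this $m$ times, starting from $Y(m,\theta)$. The last set is $Y(0,\theta/2)$, which does not meet $[0,1]$. Hence $\langle\bmu,[\bz\in Y(m,\theta)]\rangle=O(m^7\theta^{-2}\Pi)$. Grouping the coordinates by $m=\lfloor1/z_i\rfloor$, we get
\[
\langle\bmu,e(\bz)^3\rangle\le\sum_{m\ge1}m^{-9}\int_0^{1/2}3\theta^2\langle\bmu,[\bz\in Y(m,\theta)]\rangle\,d\theta=O(\Pi)\sum_{m\ge1}m^{-2}.
\]
This proves (\ref{eq:integral}).

\item[Step 4. (Encode the equation)]
Let $d\ge1$ be the degree of $P$, and let $\|P\|$ be the sum of the absolute values of its coefficients. Put $c_P=2\|P\|^2d\,2^d$ and $\pi=z_1\cdots z_r$, and define
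\[
H(z_1,\dots,z_r)=\frac{\pi^{2d+3}}{c_P}\Big(\frac14-P(1/z_1,\dots,1/z_r)^2\Big).
\]
This is a polynomial with $\|H\|\le1$, and it vanishes when $\pi=0$. Thus $(1+wH^3)/2$ is a convex combination of monomials, their complements and constants, so it is a term. Our inequality, in the $3r+3=30$ variables $\bx,\by,\bw,\bp_j,\bq_j,\bz_j$, is
\begin{equation}\label{eq:main}
F\Big(\bx\,\frac{\one+\bw H(\bz_1,\dots,\bz_r)^3}2\Big)-F\Big(\frac\bx2\Big)\ \le\ C_1\sum_{j=1}^r\Pi(\bp_j,\bq_j,\bz_j),
\end{equation}
where $C_1$ is a sufficiently large absolute integer.

Suppose that $P$ has no root in positive integers. We show that $H\le\max_je(z_j)$ on $[0,1]^r$. Only points with $H>0$ matter. At such a point $y=(1/z_j)_j$ satisfies $|P(y)|<1/2$, whereas a nearest integer point $m$ is positive and satisfies $|P(m)|\ge1$. All coordinates on the segment from $y$ to $m$ lie in $[1,2/\pi]$. The mean value theorem gives
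\[
\tfrac12\le\|P\|\,d\,(2/\pi)^d\max_j\operatorname{dist}(y_j,\mathbb Z).
\]
Therefore $H\le\pi^{d+3}/c_P\le\pi^3\max_j\operatorname{dist}(y_j,\mathbb Z)\le\max_je(z_j)$.

By (\ref{eq:lin}), the left side of (\ref{eq:main}) is now at most
\[
\tfrac12\sum_j\langle\bmu,e(\bz_j)^3\rangle+O\big(\Pi(\bp_1,\bq_1,\bz_1)\big).
\]
By (\ref{eq:integral}), inequality (\ref{eq:main}) is valid.

\item[Step 5. (Turn a root into a counterexample)]
Suppose that $P(m)=0$ with $m\in\Omega=\{1,\dots,M\}^r$. The ground set consists of two copies $\Omega_x,\Omega_y$ of $\Omega$ and $2r$ \emph{keys} $p_j,q_j$. Let $\mathbf e_j$ be the $j$th unit vector. The key $p_j$ matches $i\in\Omega_x$ with $i+\mathbf e_j\in\Omega_y$ whenever $i_j<M$. The key $q_j$ does the same with the copies exchanged.

Let $n_0=2|\Omega|$. For $X\subseteq\Omega_x\cup\Omega_y$, let $\nu_p(X)$ count the pairs in $X$ matched by the key $p$. For a set $T$ of keys, put
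\[
f(T\cup X)=\begin{cases}|X|,&T=\emptyset,\\ 2n_0+|X|-\nu_p(X),&T=\{p\},\\ 3n_0,&|T|\ge2.\end{cases}
\]
In the three cases, the marginal value of an element other than a key is $1$, a nonincreasing $\{0,1\}$-valued function of $X$, and $0$. So submodularity holds for every pair that includes such an element. The marginal value of a key is at least $n_0$, between $0$ and $n_0$, and $0$, respectively. This covers pairs of keys. Thus $f$ is monotone and submodular. Let $F$ be its multilinear extension.

Let $\bx,\by,\bp_j,\bq_j,\bw$ be the indicator vectors of $\Omega_x$, $\Omega_y$, $p_j$, $q_j$ and the point $m\in\Omega_x$. Let $\bz_j$ equal $1/i_j$ on both copies of $i$, and $0$ on the keys. In the penalty $N(\bx,\by,\bp_j,\bz_j)$ we have
\[
G(\ba,\bb)=2n_0+\sum_{i}a_i+\sum_{i}b_i-\sum_{i:\,i_j<M}a_ib_{i+\mathbf e_j},
\]
where $\ba$ is read on $\Omega_x$ and $\bb$ on $\Omega_y$. So $\Gamma=I_{\bx}=I_{\by}=0$. Also $R(\bb)=\sum_{i:\,i_j=1}b_i$, which vanishes at $\bb=\one-\bz_j$. Finally $Q_0=0$, because $\sigma(1/i_j)=1/(i_j+1)$. The same holds for $\bq_j$. Hence the right side of (\ref{eq:main}) is $0$, while its left side is $\frac12H(1/m_1,\dots,1/m_r)^3>0$.

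\item[Step 6. (Remove monotonicity)]
If $F$ is in the general class, then $F-\langle\nabla F(\one),\cdot\rangle$ is in the monotone class. Substitute this function for $F$ in (\ref{eq:main}). If $P$ has no root, the resulting inequality is valid on the general class.

If $P$ has a root, add a coordinate $x_0$ to the counterexample and use $(1-x_0)F(\cdot)+x_0F(\one)$. This function is monotone and DR-submodular, and its gradient at $\one$ is zero. Set all variables to $0$ in the new coordinate. Every term in (\ref{eq:main}) then vanishes there, so the violation is unchanged. This proves Theorem~\ref{thm:undec}.\qed
\end{description}

\section{Discretization of piecewise-linear inequalities}\label{sec:pl}

Section~\ref{sec:lp} reduces piecewise-linear forms to a finite linear program. Section~\ref{sec:hard} proves a matching lower bound. Section~\ref{sec:ratio} restates the results in terms of approximation ratios. We write 2EXP for the class of problems decidable in time $2^{2^{\mathrm{poly}}}$.

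\subsection{A finite linear program}\label{sec:lp}

\begin{thm}\label{thm:lp}
Fix either class. From a list of piecewise-linear terms one can compute, in doubly exponential time, a finite system of homogeneous linear inequalities with the following property. A form in these terms is valid if and only if it is a nonnegative combination of the inequalities of the system. In particular, validity of piecewise-linear forms is in 2EXP.
\end{thm}

\begin{description}
\item[Step 1. (Fix the dimension)]
For each occurrence of $\vee$, $\wedge$ and the truncated sum, choose which of its two branches is active. The choices define exponentially many rational polytopes that cover $[0,1]^k$, and all terms are affine on each of them. Let $\mathcal V$ be the set of all their vertices. It has size $2^{\mathrm{poly}}$ and can be listed in exponential time.

Given $\bx_1,\dots,\bx_k\in[0,1]^n$, write each $(x_{1,i},\dots,x_{k,i})$ as a convex combination $\sum_vd_{v,i}\,v$ of the vertices of one polytope. Then $\mathbf d_v\ge\zero$, $\sum_v\mathbf d_v=\one$, and
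\[
t(\bx_1,\dots,\bx_k)=\sum_{v\in\mathcal V}t(v)\,\mathbf d_v
\]
for every listed term $t$. The function $\tilde F(\by)=F(\sum_vy_v\mathbf d_v)$ on $[0,1]^{\mathcal V}$ is in the same class as $F$. At the points $(t(v))_{v\in\mathcal V}$ it gives the same values and the same inner products with gradients. So it suffices to test dimension $|\mathcal V|$ and the fixed vectors $\bx_j=(v_j)_{v\in\mathcal V}$.

\item[Step 2. (Write the interpolation conditions)]
Let $Y$ be the product grid whose $v$th factor consists of $0$, $1$ and all numbers $t(v)$. It has doubly exponential size. For $\by\in Y$ introduce a number $F_{\by}$ and a vector $\mathbf g_{\by}$, which stand for the value and the gradient. The \emph{slope} of a grid edge from $\by$ to $\by'=\by+\delta\mathbf e_i$, $\delta>0$, is $(F_{\by'}-F_{\by})/\delta$. The system is as follows.
\begin{enumerate}[(i)]
\item $F_{\by}\ge0$, and for the monotone class also $\mathbf g_{\by}\ge\zero$.
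\item $\mathbf g_{\by}\ge\mathbf g_{\by'}$ along every edge.
\item The slope of an edge in direction $i$ lies between $g_{\by',i}$ and $g_{\by,i}$.
\item The slope of an edge does not increase when the edge moves up one step in another direction.
\end{enumerate}
Every function in the class satisfies these conditions.

\item[Step 3. (Interpolate)]
We show that every solution is a limit of data from functions in the class. Adding a small multiple of the data of $2-\exp(-\sum_iy_i)$ makes all conditions strict, so assume that they are. Replace each $\by\in Y$ by the points $\by+\mathbf h$, $\mathbf h\in\{-\varepsilon,\varepsilon\}^{\mathcal V}$, with values $F_{\by}+\langle\mathbf g_{\by},\mathbf h\rangle$. These points form a finer grid. Its short edges have slopes $g_{\by,i}$, and the slopes of its long edges tend to the original slopes as $\varepsilon\to0$.

Take $\varepsilon$ small. Successive slopes along a line decrease by (iii). A two-dimensional face with only short sides is modular. A face with both short and long sides is submodular by (ii), and one with only long sides is submodular by (iv). The values are positive, and in the monotone case so are the slopes.

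Interpolate multilinearly on each cell. The result is nonnegative, submodular and concave in each coordinate on $[-\varepsilon,1+\varepsilon]^{\mathcal V}$, and it is monotone when required. It is affine on each box $\by+[-\varepsilon,\varepsilon]^{\mathcal V}$. Convolve it with a smooth even probability density supported in $[-\varepsilon/2,\varepsilon/2]^{\mathcal V}$. This gives a function in the class with exactly the prescribed data on $Y$.

A form is therefore valid if and only if it is nonnegative on all solutions of (i)--(iv). Farkas' lemma and polynomial-time linear programming complete the proof.\qed
\end{description}

\subsection{A matching lower bound}\label{sec:hard}

\begin{thm}\label{thm:hard}
For either class, validity of piecewise-linear forms is 2EXP-complete. Hardness holds for forms that have no gradients and use only $\vee$ and $\wedge$. Moreover, for arbitrarily large $m$ there is a valid linear inequality between at most $m$ values of a submodular set function such that every derivation of it, as a nonnegative combination of submodularity, monotonicity and nonnegativity inequalities, uses $2^{2^{\Omega(m)}}$ of them.
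\end{thm}

For a set function $f$, write $S+x=S\cup\{x\}$ and $f(x\mid S)=f(S+x)-f(S)$. For disjoint sets put
\[
I(X;Y\mid S)=f(X\cup S)+f(Y\cup S)-f(X\cup Y\cup S)-f(S).
\]
This quantity obeys the chain rule $I(X;Y\cup Y'\mid S)=I(X;Y\mid S)+I(X;Y'\mid S\cup Y)$. For submodular $f$ it is nonnegative, and hence
\begin{equation}\label{eq:mono}
I(X';Y'\mid S\cup S')\le I(X;Y\mid S)
\end{equation}
whenever $X'\subseteq X$, $Y'\subseteq Y$ and $S'\subseteq(X\cup Y)\setminus(X'\cup Y')$. We construct an inequality on $n$ elements that involves only $O(\log n)$ sets and simulates alternating space $\Theta(n)$.

\begin{description}
\item[Step 1. (Express a computation by averaging rules)]
Every language in 2EXP is accepted by an alternating one-tape machine that uses space $s=2^{\mathrm{poly}}$ and halts on all branches \citep{cks}. We use a cyclic tape $\mathbb Z_s$ with alphabet $\Sigma$. The head stays at cell $0$, and moves rotate the tape. We may assume that each nonhalting configuration $c$ has two successors $c',c''$, possibly equal. We may also assume that the successors of a universal configuration are existential or halting, and that there is one accepting state.

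Let $\hat c$ be $c$ with its state replaced by the accepting state. Let $c^-$ be obtained from $c$ by erasing the scanned cell and moving right. Consider the following rules for a function $\varphi$ on configurations:
\begin{align*}
2\varphi(c)&\le\varphi(c')+\varphi(c'')&&\text{if $c$ is universal},\\
2\varphi(c)&\le\varphi(c')+\varphi(\hat c),\quad 2\varphi(c)\le\varphi(c'')+\varphi(\hat c)&&\text{if $c$ is existential},\\
2\varphi(c)&\le\varphi(c^-)+\varphi(c^-)&&\text{if $c$ is in the accepting state}.
\end{align*}
Let $c_{\rm in}$ be the initial configuration, and let $c_{\rm acc}$ have the accepting state and a blank tape.

\emph{If the machine accepts and all rules hold up to an additive error $\eta\ge0$, then $\varphi(c_{\rm in})\le\varphi(c_{\rm acc})+(s+2)\eta$.} Indeed, normalize $\varphi(c_{\rm acc})=0$. The last rule gives $\varphi\le s\eta$ in the accepting state. Let $\varphi^*$ be the maximum of $\varphi$ over the configurations from which the machine accepts. An existential one has $\varphi\le(\varphi^*+s\eta+\eta)/2$. So
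\[
\varphi^*\le\max\{s\eta,\ (\varphi^*+s\eta+\eta)/2\}+\eta/2,
\]
which gives the claim.

\emph{If the machine rejects, the rules have a solution with values in $[0,1]$ and $\varphi(c_{\rm in})>0=\varphi(c_{\rm acc})$.} Define it by backward induction on the reachable configurations. Use $0$ in the accepting state and $1$ in rejecting states. Use the average over the successors at universal configurations, and half their minimum at existential ones. Put $\varphi=0$ elsewhere.

\item[Step 2. (Construct the inequality)]
Let $W^\circ$ consist of the states and the elements of $\mathbb Z_s\times\Sigma$. A configuration is a subset of $W^\circ$ of size $s+1$. Let $U^\circ$ be a new copy of $(\mathbb Z_s\setminus\{0\})\times\Sigma$, and put
\[
E=\{e_1,e_2\},\qquad W=W^\circ\cup E,\qquad U=U^\circ\cup\{u_1,u_2\}.
\]
Separate each kind of rule by the state and scanned symbol of $c$. This gives a constant number of \emph{rule types}, each of the shape
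\[
\varphi(P_0\cup\sigma_0L)+\varphi(P_3\cup\sigma_3L)\le\varphi(P_1\cup\sigma_1L)+\varphi(P_2\cup\sigma_2L),
\]
with $(P_0,\sigma_0)=(P_3,\sigma_3)$. Here $L\subseteq U^\circ$ is the unscanned part of the tape, $P_k$ consists of a state and the content of one cell, and $\sigma_k:U^\circ\to W^\circ\setminus P_k$ is the injection given by a rotation. For every $L\subseteq U^\circ$, either all four sets are configurations or none is. Extend $\sigma_k$ by $\sigma_k(u_i)=e_i$.

For each rule type take seven new elements $g_0,g_1,g_2,p_0,\dots,p_3$, and put
\[
G_0=\{g_0\},\quad G_1=\{g_0,g_1\},\quad G_2=\{g_0,g_2\},\quad G_3=\{g_0,g_1,g_2\}.
\]
Let $Z$ be the set of all these elements, $V=W\cup U\cup Z$, and $n=|V|=\Theta(s)$.

Consider disjoint groups of elements with distinct labels of $O(\log n)$ bits. Each bit position splits the groups into two unions $X_0,X_1$. Let $\operatorname{Ind}(\text{groups}\mid S)$ be the sum of $I(X_0;X_1\mid S)$ over all bit positions. By (\ref{eq:mono}), it bounds $I(x;y\mid S\cup S')$ whenever $x,y$ lie in different groups and $S'$ consists of other elements of the groups.

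For a rule type and an index $k$, drop the subscript $k$ and write
\[
R=P\cup G\cup\{p\},\quad X^\circ=U^\circ\cup\sigma U^\circ,\quad X^E=\{u_1,u_2,e_1,e_2\},\quad X=X^\circ\cup X^E .
\]
The pairs $\{u,\sigma u\}$ partition $X$. Label each pair by the name of $u$, and let $\bar x$ be the partner of $x$. The penalty $N(f)$ is the sum of the following quantities, over all rule types and all $k$:
\begin{enumerate}[(N1)]
\item $\operatorname{Ind}(\text{singletons of }W^\circ+e_i\mid\emptyset)$ for $i=1,2$;
\item $I(G+p;\sigma U\mid P)$ and $I(P+p;U\mid G)$;
\item $\operatorname{Ind}(\text{pairs in }X^\circ\mid R)$;
\item $I(U^\circ;X^E\mid R\cup\sigma U^\circ)$, $I(\sigma U^\circ;X^E\mid R\cup U^\circ)$, and $I(x;X\setminus\{x,\bar x\}\mid R+\bar x)$ for $x\in X^E$;
\item $J(U^\circ+u_1)$ and $J(\{u_2\})$, where $J(L)=I(g_1;g_2\mid L+g_0)$.
\end{enumerate}
Put $D(c)=f(c\cup E)-f(c)$. The inequality is
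\begin{equation}\label{eq:set}
D(c_{\rm in})-D(c_{\rm acc})\le C_2\,n^3N(f),
\end{equation}
where $C_2$ is a sufficiently large absolute integer. It involves $O(\log n)$ sets.

\item[Step 3. (Prove the inequality when the machine accepts)]
Let $f$ be any submodular function on $V$. Adding an affine function does not affect (\ref{eq:set}), so assume that $f$ vanishes on $\emptyset$ and on singletons. Write $\approx$ for equality up to $O(n^2)N(f)$. By (N1), $f\approx0$ on every subset of $W$ that does not contain $E$.

Fix a rule type and $k$. Every $x\in X$ satisfies $I(x;X\setminus\{x,\bar x\}\mid R+\bar x)\le nN(f)$. For $x\in X^E$ this follows from (N4). For $x\in X^\circ$ use the chain rule: first add the other elements of $X^\circ$ one at a time, using (N3), and then add $X^E$, using (N4) and (\ref{eq:mono}). Thus $f(x\mid R\cup Y)$ is within $nN(f)$ of $f(x\mid R+\bar x)$ whenever $\bar x\in Y\subseteq X\setminus\{x\}$. Together with (N2), this gives for all $L\subseteq U$
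\begin{align*}
f(R\cup L\cup\sigma L)&\approx f(P\cup\sigma L)+f(R)-f(P)+\sum_{u\in L}f(u\mid R+\sigma u),\\
f(R\cup L\cup\sigma L)&\approx f(G\cup L)+f(R)-f(G)+\sum_{u\in L}f(\sigma u\mid R+u).
\end{align*}
So $f(P_k\cup\sigma_kL)-f(G_k\cup L)$ is approximately affine in $L$. Combining the four values of $k$,
\[
\Delta(L):=\sum_{k=1,2}f(P_k\cup\sigma_kL)-\sum_{k=0,3}f(P_k\cup\sigma_kL)\approx J(L)+A(L)
\]
for an affine function $A$.

For $L\subseteq U^\circ$, consider
\[
L_1=L\cup\{u_1,u_2\},\quad L_2=U^\circ\setminus L,\quad L_3=U^\circ+u_1,\quad L_4=\{u_2\}.
\]
Then $A(L_1)+A(L_2)=A(L_3)+A(L_4)$, and $\Delta(L_i)\approx0$ for $i=2,3,4$. By (N5),
\[
\Delta(L_1)\approx J(L_1)+J(L_2)-J(L_3)-J(L_4)\ge-N(f).
\]
Since $D(c)\approx f(c\cup E)$, the function $D$ satisfies every rule with error $O(n^2)N(f)$. Step 1 now gives (\ref{eq:set}).

\item[Step 4. (Violate the inequality when the machine rejects)]
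Take the solution $\varphi$ of Step 1, and extend it by $0$ to all subsets of $W^\circ$. Let $B=(n+1)^2$. The function $\psi(K)=\varphi(K)-(|K|+1)^2$ is submodular and decreasing, with values in $[-B,0]$. Hence
\[
h(S)=B|S|+[E\subseteq S]\,\psi(S\setminus E)\qquad(S\subseteq W)
\]
is submodular, with all marginal values in $[0,B]$.

For a rule type put $h_k(L)=h(P_k\cup\sigma_kL)$. The four sets have the same size and the same intersection with $E$. So the rules imply
\begin{equation}\label{eq:gate}
h_1(L)+h_2(L)-h_0(L)-h_3(L)\ge0\qquad(L\subseteq U),
\end{equation}
with equality unless $u_1,u_2\in L$.

Let $(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(2B,B,B,0)$. For $T\subseteq Z$, $S\subseteq W$ and $L\subseteq U$ define
\[
f_T(S,L)=\begin{cases}
h(S)+3B|L|,&T=\emptyset,\\
h(S)+h_k(L)+\lambda_k|L|,&T\ne\emptyset\text{ and }T+g_0=G_k,\\
h(P_k\cup S\cup\sigma_kL)+\lambda_k|L|,&p_k\in T\subseteq G_k+p_k,\\
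0,&\text{otherwise}.
\end{cases}
\]
In the two middle cases $T$ lies within one rule type. Each $f_T$ is monotone and submodular in $(S,L)$, because $h$ is.

We check that the marginal values of elements of $W\cup U$ do not increase as $T$ grows. Enlarging $T$ keeps it in the same case or moves it to a later case. For elements of $W$ the claim then follows from the monotonicity and submodularity of $h$. An element of $U$ has marginal value $3B$ in the first case and a value in $[\lambda_k,\lambda_k+B]$ in the middle cases. For fixed $k$, its value in the third case is at most its value in the second. If $k$ changes, then $G_k$ grows and $\lambda_k$ drops by at least $B$. This proves the claim.

It remains to handle pairs of elements of $Z$. Put
\[
\kappa(T)=(2|Z|+1)|T|-|T|^2+\sum_{\text{rule types}}\big([g_1,g_2\in T]-[T=G_1]\big).
\]
All marginal values of $\kappa$ are at least $1$. In $I_\kappa(x;y\mid T)$, the quadratic part contributes $2$. The first indicators subtract $1$ exactly when $\{x,y\}=\{g_1,g_2\}$ for some rule type. The second indicators subtract at most $1$, and only when $T+x$ or $T+y$ is some $G_1$. Hence $I_\kappa(x;y\mid T)\ge1$, except that $I_\kappa(g_1;g_2\mid g_0)=0$ for each rule type.

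Let $\Lambda=2\max_{T,S,L}f_T(S,L)$ and
\[
f(T\cup S\cup L)=f_T(S,L)+\Lambda\kappa(T).
\]
Then $f$ is monotone and $f(\emptyset)=0$. The choice of $\Lambda$ gives submodularity for all pairs in $Z$ outside the exceptional case. In that case $I(g_1;g_2\mid S\cup L+g_0)$ equals the left side of (\ref{eq:gate}). So $f$ is submodular.

Finally, $N(f)=0$. Terms (N1) and (N3) vanish because $h(S)=B|S|$ unless $E\subseteq S$. Terms (N2) vanish by substitution. Terms (N4) vanish because, in the presence of $R$ and its partner, an element of $X$ has the constant marginal value $\lambda_k$ or $0$. Terms (N5) vanish by the equality case of (\ref{eq:gate}). On configurations $D(c)=2B-(s+2)^2+\varphi(c)$, so (\ref{eq:set}) fails.

\item[Step 5. (Replace the sets by terms)]
Let $S_1,\dots,S_m$ be the sets in (\ref{eq:set}). Elements of $V$ have names of $O(\log n)$ bits. In time polynomial in the machine's input, we can construct a Boolean circuit whose output gate $o_0$ recognizes these names and whose output gate $o_j$ tests membership in $S_j$.

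We encode the circuit as in \citet{tseitin}. For every gate $g$, including the inputs, take two variables $x_{g,0},x_{g,1}$, read as ``$g$ has value $0$'' and ``$g$ has value $1$''. Let $\chi$ be the monotone formula stating that every gate has a value, every non-input gate agrees with a row of its truth table, and $o_0$ has value $1$. Put
\[
t_0=\bigvee_g(x_{g,0}\wedge x_{g,1}),\qquad t_j=t_0\vee(\chi\wedge x_{o_j,1}).
\]
The Boolean assignments with $t_0=0$ and $\chi=1$ correspond bijectively to $V$. Under this identification, $t_j^{-1}(1)=t_0^{-1}(1)\cup S_j$. Replace each $f(S_j)$ in (\ref{eq:set}) by $F(t_j)$. The resulting form has polynomial length.

Terms in $\vee,\wedge$ are linear on each simplex given by an ordering of the variables, which is the triangulation used by \citet{lovasz}. So Step 1 of Section~\ref{sec:lp} applies with $\mathcal V$ equal to the set of Boolean assignments. If the machine accepts, apply (\ref{eq:set}) to the submodular function $S\mapsto\tilde F(\one_{t_0^{-1}(1)\cup S})$. This shows that the form is valid on the general class. If the machine rejects, the multilinear extension of $S\mapsto f(S\cap V)$ violates it in the monotone class. This proves 2EXP-hardness.

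\item[Step 6. (Bound the length of derivations)]
Take a deterministic binary counter, regarded as an existential machine, that visits $2^{\Omega(s)}$ distinct nonhalting configurations $c^0,c^1,\dots$ and then accepts. Its inequality (\ref{eq:set}) is valid and has $m=O(\log s)$ sets.

For each $t$, let $\varphi_t(c^j)=2^{j-t}$ for $j\le t$, and let $\varphi_t=0$ elsewhere. This function violates only the rules whose left side is $2\varphi(c^t)$. Step 4 turns it into a nonnegative monotone function that violates (\ref{eq:set}). That function satisfies every inequality $I(x;y\mid S)\ge0$, except instances of (\ref{eq:gate}) with $P_0\cup\sigma_0L=c^t\cup E$. These exceptions are disjoint for different $t$, and a derivation must use at least one for each $t$. A general submodularity inequality is a sum of at most $n^2$ inequalities $I(x;y\mid S)\ge0$. So every derivation uses $2^{\Omega(s)}/n^2=2^{2^{\Omega(m)}}$ inequalities.\qed
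\end{description}

\subsection{Approximation ratios}\label{sec:ratio}

Suppose that an algorithm outputs a term $\by$, and that its steps guarantee $\ell_1\ge0,\dots,\ell_r\ge0$ for given forms $\ell_j$. A linear optimization step, for example, guarantees $\langle\nabla F(\bx),\bv-\bx^*\rangle\ge0$. Summing the increments of a Lyapunov function produces a certificate of the following kind.

\begin{defi}\emph{(Certified ratio)}
The certified ratio $\rho$ is the supremum of the numbers $b$ for which $F(\by)-bF(\bx^*)-\sum_j\lambda_j\ell_j$ is valid for some $\lambda_1,\dots,\lambda_r\ge0$.
\end{defi}

\begin{cor}\label{cor:ratio}
For piecewise-linear terms, $\rho$ can be computed in doubly exponential time, and distinguishing $\rho\ge1$ from $\rho=0$ is 2EXP-hard. When products are allowed, no algorithm distinguishes $\rho\ge1$ from $\rho=0$.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:lp}, $\rho$ is the value of a linear program in $b$, the $\lambda_j$ and the multipliers of the finite system.

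For hardness, let $\ell$ be a form constructed for Theorem~\ref{thm:undec} or~\ref{thm:hard}. Take new variables $\by,\bx^*$ and the single hypothesis $\ell_1=F(\by)-F(\bx^*)-\ell$. If $\ell$ is valid, then $b=\lambda_1=1$ is feasible. Otherwise our counterexample has $\ell<0$, $F(\zero)=0$, and $F(\varepsilon\one)>0$ for $0<\varepsilon\le1$. Take $\by=\zero$ and $\bx^*=\varepsilon\one$ with $\varepsilon$ small. Then $\ell_1\ge0$, so no $b>0$ is feasible.
\end{proof}

\section{Discussions}\label{sec:disc}

For a fixed number of piecewise-linear steps, a non-parametric Lyapunov analysis exists, and linear programming duality supplies every valid bound. With products, no effectively given list of inequalities and sound inference rules is complete, since otherwise both the valid and the invalid forms could be enumerated. Testing small instances cannot replace a proof either. For multilinear extensions on a fixed ground set, validity is a first-order statement about the reals and is decidable. So the size of the smallest ground set on which a false inequality fails has no computable bound.

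These results concern general methods of analysis. The hard inequalities are constructed for the purpose, and they do not show that any particular known algorithm is hard to analyze. The hypothesis in Corollary~\ref{cor:ratio} is also an arbitrary form. We do not know whether the corollary persists when all hypotheses come from linear optimization steps.

Our forms contain no smoothness constant, so the discretization error remains as an explicit difference of gradients. It is open whether Theorem~\ref{thm:lp} has an analogue for $L$-smooth functions. The same question arises for continuous-time algorithms, whose Lyapunov inequalities involve integrals along the trajectory.

\begin{thebibliography}{}

\bibitem[Aggarwal and Du(2026)]{ad}
Aggarwal, V. and Du, D. (2026). A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

\bibitem[Bhaskar and Kumar(2018)]{bk}
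Bhaskar, U. and Kumar, G. (2018). Partial function extension with applications to learning and property testing. arXiv:1812.05821.

\bibitem[Buchbinder and Feldman(2024)]{bf}
Buchbinder, N. and Feldman, M. (2024). Constrained submodular maximization via new bounds for DR-submodular functions. In \emph{Proceedings of STOC}.

\bibitem[Chandra et~al.(1981)]{cks}
Chandra, A.~K., Kozen, D.~C., and Stockmeyer, L.~J. (1981). Alternation. \emph{Journal of the ACM}, 28(1):114--133.

\bibitem[Drori and Teboulle(2014)]{dt}
Drori, Y. and Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. \emph{Mathematical Programming}, 145:451--482.

\bibitem[Du(2022)]{du}
Du, D. (2022). Lyapunov function approach for approximation algorithm design and analysis: with applications in continuous submodular maximization. arXiv preprint, May 2022.

\bibitem[Feldman et~al.(2011)]{fns}
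Feldman, M., Naor, J., and Schwartz, R. (2011). A unified continuous greedy algorithm for submodular maximization. In \emph{Proceedings of FOCS}, pages 570--579.

\bibitem[Hannula(2023)]{hannula}
Hannula, M. (2023). Information inequality problem over set functions. arXiv:2309.11818.

\bibitem[Hassani et~al.(2017)]{hassani}
Hassani, H., Soltanolkotabi, M., and Karbasi, A. (2017). Gradient methods for submodular maximization. arXiv:1708.03949.

\bibitem[Hatami and Norine(2011)]{hn}
Hatami, H. and Norine, S. (2011). Undecidability of linear inequalities in graph homomorphism densities. \emph{Journal of the American Mathematical Society}, 24(2):547--565.

\bibitem[Jones(1982)]{jones}
Jones, J.~P. (1982). Universal Diophantine equation. \emph{Journal of Symbolic Logic}, 47(3):549--571.

\bibitem[Korovkin(1953)]{korovkin}
Korovkin, P.~P. (1953). On convergence of linear positive operators in the space of continuous functions. \emph{Doklady Akademii Nauk SSSR}, 90:961--964.

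\bibitem[K\"uhne and Yashfe(2022)]{ky}
K\"uhne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

\bibitem[Li(2023)]{li}
Li, C.~T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Transactions on Information Theory}, 69(6).

\bibitem[Lov\'asz(1983)]{lovasz}
Lov\'asz, L. (1983). Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer.

\bibitem[Matiyasevich(1970)]{mat}
Matiyasevich, Y. (1970). Enumerable sets are Diophantine. \emph{Doklady Akademii Nauk SSSR}, 191:279--282.

\bibitem[Seshadhri and Vondr\'ak(2014)]{sv}
Seshadhri, C. and Vondr\'ak, J. (2014). Is submodularity testable? \emph{Algorithmica}, 69(1):1--25.

\bibitem[Taylor et~al.(2017)]{thg}
Taylor, A.~B., Hendrickx, J.~M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161:307--345.

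\bibitem[Taylor et~al.(2018)]{tvl}
Taylor, A., Van Scoy, B., and Lessard, L. (2018). Lyapunov functions for first-order methods: tight automated convergence guarantees. In \emph{Proceedings of ICML}.

\bibitem[Tseitin(1968)]{tseitin}
Tseitin, G.~S. (1968). On the complexity of derivation in propositional calculus. In \emph{Studies in Constructive Mathematics and Mathematical Logic, Part II}.

\bibitem[Yeung(1997)]{yeung}
Yeung, R.~W. (1997). A framework for linear information inequalities. \emph{IEEE Transactions on Information Theory}, 43(6):1924--1934.

\bibitem[Yoon et~al.(2026)]{yoon}
Yoon, T., Suh, J.~J., Nguyen, E.~D.~H., Ying, B., and Ma, S. (2026). Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization. arXiv:2606.26077.

\end{thebibliography}
\end{document}
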